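# A SHORT PROOF OF THE ITERATION BOUNDS FOR INVERSE BARRIER METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Den Hertog, Roos and Terlaky analysed a short-step and a long-step method for linear programming with the barrier $\sum x_i^{-r}$, $r>0$. They assume a nearly centered starting point, and a scaling in which the primal feasible points and the dual slacks near the path are bounded by 1. They obtain the iteration bounds $O(\sqrt n\,(n/\epsilon)^{r/2}\ln(n/\epsilon))$ and $O(n\,(n/\epsilon)^{r}\ln(n/\epsilon))$.*

*We give a short, self-contained proof of both bounds, for the same algorithms and under the same assumptions. The main observation is that halving the barrier parameter at a nearly centered point leaves a nonnegative reduced gradient. The long-step bound then follows from convexity and Bernoulli's inequality. The proof also shows that, for fixed $r>0$, both logarithmic factors can be dropped.*

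**Keywords:** Linear programming, interior point method, inverse barrier function, iteration bound.

## 1. INTRODUCTION

Barrier methods replace the constraints $x_i\ge0$ of a linear program by a term in the objective that becomes infinite at the boundary. For the logarithmic term this gives polynomial algorithms; see Gonzaga [6] and Roos and Vial [9]. The inverse barrier goes back to Carroll [2] and to Fiacco and McCormick [5].

Den Hertog, Roos and Terlaky [3] studied the inverse barrier of arbitrary rank $r>0$. Under the normalization recalled in Section 2, and from a nearly centered start, their short-step and long-step algorithms find an $\epsilon$-optimal solution in

$$O\left(\sqrt n\left(\frac n\epsilon\right)^{r/2}\ln\frac n\epsilon\right)\qquad\text{and}\qquad O\left(n\left(\frac n\epsilon\right)^{r}\ln\frac n\epsilon\right)$$

iterations respectively [3, Theorems 2 and 3]. Much of their work goes into comparing an iterate with the exact minimizer of the barrier function. This involves differentiating the path of minimizers, summing two series along an infinite Newton sequence, and a mean value argument in the barrier parameter.

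We know of no other published proof of these bounds. The theory of self-concordance of Nesterov and Nemirovskii [8] offers another approach to the Newton steps (see also Dvurechensky and Nesterov [4]). However, for small $r$ its standard estimate is too weak to maintain the neighborhood used in [3].

In this paper we prove both bounds without using the exact minimizers. The main new step is Lemma 4, which replaces the whole comparison by one tangent inequality. The same inequality gives the decrease per Newton step, for which [3] sums a Taylor series.

Several ingredients are not ours, although we prove all of them. The proximity measure, and the device of keeping the old dual vector at the new point, come from [9] and [3]. Our short-step argument is a streamlined form of Lemma 4 and Theorem 1 of [3], and our Lemma 5 is essentially their Lemmas 7 and 8. The step length in Lemma 3 is a variant of the damped Newton step of [8]. The closest relative of Lemma 4 known to us is the duality argument for exact centers of the logarithmic barrier in Boyd and Vandenberghe [1, Section 11.5]. Summing the work over the outer iterations as a geometric series is a standard device; see, for example, Hamad and Hinder [7].

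Section 2 contains the definitions and assumptions. Section 3 gives five short lemmas, and Section 4 derives the bounds. Section 5 contains some remarks. The Appendix shows that the dual normalization can always be achieved.

*Notation:* We write $e$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. The diagonal matrices formed from $x$ and $z$ are $X$ and $Z$. Throughout,

$$r>0,\qquad q=r+1,\qquad \rho=r/q\in(0,1).$$

## 2. THE BARRIER FUNCTION AND THE NEWTON DIRECTION

We consider the dual pair

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A$ is an $m\times n$ matrix of rank $m$. A feasible $x$ is *strictly feasible* if $x>0$. Any vector $s=c-A^Ty$, whatever its signs, is called a *slack vector*. For feasible $x,z$ and every slack vector $s$ we have $c^T(x-z)=s^T(x-z)$. If $s\ge0$, then $x^Ts$ is the duality gap.

For strictly feasible $x$ and $\mu>0$ put

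$$B(x)=\sum_{i=1}^n x_i^{-r},\qquad f(x,\mu)=\frac{c^Tx}{\mu}+\frac1rB(x).$$

The function $f$ is convex in $x$, with gradient $c/\mu-X^{-q}e$ and Hessian $qX^{-q-1}$. Hence, for strictly feasible $x,z$ and every slack vector $s$,

$$f(x,\mu)-f(z,\mu)\ \ge\ \left(\frac s\mu-Z^{-q}e\right)^T(x-z). \tag{1}$$

Proximity to the path of minimizers, the *$r$-path*, is measured by

$$\delta(x,\mu)=\min\left\{\left\|X^{-r/2}\left(\frac{X^qs}{\mu}-e\right)\right\| : s\text{ a slack vector}\right\}. \tag{2}$$

Let $s(x,\mu)$ be the unique minimizer in (2), and define

$$t=\frac{X^qs(x,\mu)}{\mu}-e,\qquad p=-\frac1qXt.$$

The normal equations of (2) are $AXt=0$, so $Ap=0$. Moreover,

$$\nabla f+(\nabla^2f)\,p=\frac{c-s(x,\mu)}{\mu}$$

lies in the row space of $A$. Thus $p$ is the projected Newton direction.

We call $(x,\mu)$ *centered* if $x$ is strictly feasible and $\delta(x,\mu)\le1/2$. As in [3], a centered pair $(x^0,\mu_0)$ is given and the problem is normalized as follows.

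**(A1)** Every feasible $x$ satisfies $x\le e$.

**(A2)** Every centered pair $(x,\mu)$ with $\mu\le\mu_0$ satisfies $s(x,\mu)\le e$.

These assumptions are in force in Sections 3 and 4. For a bounded feasible region, (A1) is obtained by scaling $b$ before the starting pair is chosen. Then (A2) is obtained by scaling $c$; see the Appendix.

By (A1) we have $x_i^{-r}\ge1$. So, with $\delta=\delta(x,\mu)$,

$$\delta^2=\sum_i x_i^{-r}t_i^2,\qquad |t_i|\le\delta,\qquad B(x)\ge n. \tag{3}$$

In particular, if $(x,\mu)$ is centered and $s=s(x,\mu)$, then

$$\tfrac12\mu\le x_i^qs_i\le\tfrac32\mu\qquad(i=1,\dots,n). \tag{4}$$

Hence $s>0$, and $x^Ts\le\epsilon$ certifies that $x$ is $\epsilon$-optimal.

## 3. ESTIMATES NEAR THE $r$-PATH

A step $\alpha p$ multiplies $x_i$ by $w(\alpha t_i)$, where

$$w(u)=1-u/q.$$

We begin with two properties of this factor. The second is needed only for short steps.

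**LEMMA 1:** *(i) If $|u|<1$, then both $w(u)^q$ and $w(u)^{-q}$ lie between $1-|u|$ and $1/(1-|u|)$.*

*(ii) If $|u|\le2/3$, then $|1-(1+u)\,w(u)^q|\le\frac98\,u^2\,w(u)^{r/2}$.*

*Proof:* (i) Both $w(u)$ and $1/w(u)$ are at least $1-|u|/q$. Bernoulli's inequality gives $(1-|u|/q)^q\ge1-|u|$. This proves the lower bounds, and the upper bounds follow by taking reciprocals.

(ii) The function $h(v)=1-(1+v)w(v)^q$ satisfies

$$h(0)=0,\qquad h'(v)=(2-\rho)\,v\,w(v)^r.$$

For $v$ between $0$ and $u$, the number $w(v)$ lies between $1$ and $w(u)$. So by (i),

$$w(v)^2/w(u)\le\max\{w(u),\,1/w(u)\}\le3^{1/q},$$

that is, $w(v)^r\le3^{\rho/2}w(u)^{r/2}$. Integrating $h'$ gives

$$|h(u)|\le(1-\rho/2)\,3^{\rho/2}\,u^2\,w(u)^{r/2}.$$

Finally, $3^{\rho/2}\le2^\rho\le1+\rho$ and $(1-\rho/2)(1+\rho)\le9/8$. □

The next two lemmas describe a full and a damped Newton step. In both, $x$ is strictly feasible, $\delta=\delta(x,\mu)$ and $s=s(x,\mu)$.

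**LEMMA 2:** *If $\delta\le2/3$, then $x+p$ is strictly feasible and $\delta(x+p,\mu)\le\frac98\delta^2\le\frac12$.*

*Proof:* The coordinates of $x+p$ are $x_iw_i$, where $w_i=w(t_i)>0$ by (3). Use the old vector $s$ in (2) at the new point. By Lemma 1(ii) and (3),

$$\delta(x+p,\mu)^2\le\sum_i(x_iw_i)^{-r}\big((1+t_i)w_i^q-1\big)^2\le\left(\tfrac98\right)^2\sum_ix_i^{-r}t_i^4\le\left(\tfrac98\right)^2\delta^4.\qquad\square$$

**LEMMA 3:** *Let $\alpha=1/(2+\delta)$. Then $z=x+\alpha p$ is strictly feasible and*

$$f(x,\mu)-f(z,\mu)\ge\frac{\delta^2}{2q(2+\delta)}.$$

*If $\delta>1/2$, this decrease exceeds $1/(20q)$.*

*Proof:* Since $|\alpha t_i|\le\alpha\delta<1$, we have $z_i=x_iw_i$ with $w_i=w(\alpha t_i)>0$. Lemma 1(i) gives

$$|1-w_i^{-q}|\le\frac{\alpha|t_i|}{1-\alpha\delta}=\frac{|t_i|}{2}.$$

Now substitute $s_i/\mu=x_i^{-q}(1+t_i)$ and $x_i-z_i=\alpha x_it_i/q$ in (1):

$$f(x,\mu)-f(z,\mu)\ge\frac\alpha q\sum_ix_i^{-r}\,t_i\,(t_i+1-w_i^{-q})\ge\frac{\alpha}{2q}\sum_ix_i^{-r}t_i^2=\frac{\alpha\delta^2}{2q}.$$

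The last assertion holds because $\delta^2/(2+\delta)$ is increasing and equals $1/10$ at $\delta=1/2$. □

The following lemma bounds the total decrease that is possible after $\mu$ has been halved.

**LEMMA 4:** *If $(x,\mu)$ is centered, then for every strictly feasible $z$*

$$f(x,\mu/2)-f(z,\mu/2)\le2B(x).$$

*Proof:* Let $s=s(x,\mu)$ and $g=2s/\mu-X^{-q}e$. By (4) we have $0\le g\le2X^{-q}e$. Apply (1) with parameter $\mu/2$ and with $x$ and $z$ interchanged. Since $g^Tz\ge0$,

$$f(x,\mu/2)-f(z,\mu/2)\le g^T(x-z)\le g^Tx\le2B(x).\qquad\square$$

It remains to bound $B(x)$ and the duality gap. Both are controlled by

$$\lambda=(2/\mu)^{1/q}.$$

**LEMMA 5:** *If $(x,\mu)$ is centered and $\mu\le\mu_0$, then*

$$\lambda\ge1,\qquad B(x)\le n\lambda^r,\qquad x^Ts(x,\mu)\le3n/\lambda.$$

*Proof:* By (4) and (A2), $x_i^q\ge\mu/2$. Hence $1\ge x_i\ge1/\lambda$, which gives the first two inequalities. By (4) again,

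$$x^Ts(x,\mu)\le\tfrac32\mu B(x)\le3\lambda^{-q}\,n\lambda^r=3n/\lambda.\qquad\square$$

## 4. THE PATH-FOLLOWING ALGORITHMS

Both algorithms stop at a centered pair with $x^Ts(x,\mu)\le\epsilon$. Put

$$\kappa=3n/\epsilon.$$

By Lemma 5, a centered pair with $\mu\le\mu_0$ that fails this test satisfies

$$1\le\lambda<\kappa. \tag{5}$$

We may therefore assume $\kappa>1$, since otherwise the algorithms stop at once. In the $O$-estimates we take $n/\epsilon\ge2$, and the constants depend only on $r$.

### 4.1. Short Steps

**ALGORITHM 1:**

*Step 0:* $x:=x^0$, $\mu:=\mu_0$;

*Step 1:* if $x^Ts(x,\mu)\le\epsilon$, stop;

*Step 2:* $\mu:=(1-\theta)\mu$, where $\theta=1/(9\sqrt{B(x)})$;

*Step 3:* $x:=x+p$, with $p$ computed for the new $\mu$; return to Step 1.

**THEOREM 1:** *Assume (A1) and (A2), and let $(x^0,\mu_0)$ be centered. Then Algorithm 1 finds an $\epsilon$-optimal solution in at most*

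$$1+9q\sqrt n\,\kappa^{r/2}\min\{\ln\kappa,\ 2/r\}$$

*iterations. In particular, their number is $O(\sqrt n\,(n/\epsilon)^{r/2}\ln(n/\epsilon))$, and for fixed $r>0$ it is $O(\sqrt n\,(n/\epsilon)^{r/2})$.*

*Proof:* We first show by induction that the pair in Step 1 is always centered. If $n=1$, every real number is a slack vector, so $\delta$ and $p$ vanish identically. If $n\ge2$, then $\theta\le1/(9\sqrt2)<1/12$ by (3). Using $s(x,\mu)$ in (2) for the new parameter, we obtain

$$\delta(x,(1-\theta)\mu)\le\frac{\|X^{-r/2}(t+\theta e)\|}{1-\theta}\le\frac{\delta(x,\mu)+\theta\sqrt{B(x)}}{1-\theta}\le\frac{12}{11}\left(\frac12+\frac19\right)=\frac23.$$

By Lemma 2, the pair is centered again after Step 3.

Lemma 5 gives $\theta\lambda^{r/2}\ge1/(9\sqrt n)$. Step 2 therefore replaces $\lambda^{r/2}$ by

$$\lambda^{r/2}(1-\theta)^{-\rho/2}\ge\lambda^{r/2}\left(1+\frac{\rho\theta}{2}\right)\ge\lambda^{r/2}+\frac{\rho}{18\sqrt n}.$$

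If an $N$-th iteration takes place, then (5) holds at its start. Consequently

$$\frac{(N-1)\rho}{18\sqrt n}<\kappa^{r/2}-1\le\kappa^{r/2}\min\left\{\frac r2\ln\kappa,\ 1\right\}.$$

Since $\rho=r/q$, this gives the stated bound. □

### 4.2. Long Steps

**ALGORITHM 2:**

*Step 0:* $x:=x^0$, $\mu:=\mu_0$;

*Step 1:* if $x^Ts(x,\mu)\le\epsilon$, stop;

*Step 2:* $\mu:=\mu/2$;

*Step 3:* while $\delta(x,\mu)>1/2$, set $x:=x+\tilde\alpha p$, where $\tilde\alpha$ minimizes $f(x+\alpha p,\mu)$ over the strictly feasible points of the line;

*Step 4:* return to Step 1.

The minimum in Step 3 exists because the feasible region is bounded and $f$ tends to infinity as a coordinate tends to zero. This is Algorithm 2 of [3], with the loop arranged to display the dual vector in the stopping test. As in the analysis there, it is the vector belonging to the latest centered pair.

**THEOREM 2:** *Assume (A1) and (A2), and let $(x^0,\mu_0)$ be centered. Then Algorithm 2 finds an $\epsilon$-optimal solution after at most $1+q\log_2\kappa$ updates of $\mu$ and at most*

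$$40q^2n\,\kappa^r\min\{1+\log_2\kappa,\ 2/r\}$$

*Newton steps. In particular, the number of iterations is $O(n\,(n/\epsilon)^r\ln(n/\epsilon))$, and for fixed $r>0$ it is $O(n\,(n/\epsilon)^r)$.*

*Proof:* Consider an outer iteration that starts from the centered pair $(x,\mu)$. By Lemma 3, each of its Newton steps decreases $f(\cdot,\mu/2)$ by more than $1/(20q)$. By Lemmas 4 and 5, the total decrease is at most $2n\lambda^r$. So a centered pair is reached again within $40qn\lambda^r$ steps.

Each update of $\mu$ multiplies $\lambda$ by $2^{1/q}$. By (5), the number $K$ of outer iterations is at most $1+q\log_2\kappa$. Adding their costs, from the last to the first, bounds the number of Newton steps by

$$40qn\,\kappa^r\sum_{j=0}^{K-1}2^{-j\rho}.$$

The sum is at most $K\le q(1+\log_2\kappa)$. It is also at most $1/(1-2^{-\rho})\le2/\rho=2q/r$, because $2^{-\rho}\le1-\rho/2$ on $[0,1]$. □

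## 5. CONCLUDING REMARKS

The proof of Theorem 2 uses only inequality (1), Bernoulli's inequality and the elementary bounds (3) and (4). In particular, it does not need quadratic convergence. It remains valid if the line search is replaced by the explicit step of Lemma 3.

The condition $\mu_0\le(n/\epsilon)^{r+1}$ imposed in [3] was not needed. Indeed, Lemma 5 shows that the normalization already forces $\mu_0\le2$.

As $r\downarrow0$, our bounds tend to $1+9\sqrt n\ln\kappa$ and $40n(1+\log_2\kappa)$, which are of the orders known for the logarithmic barrier. The constants in the bounds without a logarithm grow like $1/r$. For fixed $r>0$ our bounds, like those of [3], are not polynomial in the input length.

The proof of Theorem 1 in [3] applies a lemma stated for $\delta\le2/3$ to a point for which only $\delta\le11/16$ has been shown. Treating $n=1$ separately, as we did above, closes this small gap.

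## APPENDIX. BOUNDEDNESS OF THE DUAL SLACKS

In [3], assumption (A2) is justified by means of Farkas' lemma and several properties of the $r$-path. Here is a direct argument, which assumes only (A1).

**LEMMA 6:** *Let $(x^0,\mu_0)$ and $(x,\mu)$ be centered, with $\mu\le\mu_0$, and let $s=s(x,\mu)$. Then*

$$s^Tx^0\le3(2^r+1)\,\mu_0B(x^0).$$

*Proof:* For each $i$ we have

$$x_is_i\le\tfrac12x_i^0s_i+\tfrac32\mu_0\,(2/x_i^0)^r.$$

Indeed, if $x_i\le x_i^0/2$ the first term is an upper bound, and otherwise the second is, by (4). Let $s^0=s(x^0,\mu_0)$. Using (4) once more,

$$s^T(x^0-x)=(s^0)^T(x^0-x)\le(s^0)^Tx^0\le\tfrac32\mu_0B(x^0).$$

Adding these $n+1$ inequalities gives $s^Tx^0\le\frac12s^Tx^0+\frac32(2^r+1)\mu_0B(x^0)$. □

Since $s>0$, it follows that $s\le\sigma e$, where

$$\sigma=\frac{3(2^r+1)\,\mu_0B(x^0)}{\min_ix_i^0}.$$

Dividing $c$, $\mu$ and $\epsilon$ by $\sigma$ divides $s(x,\mu)$ by $\sigma$. It leaves $f$, $\delta$, $p$ and all primal iterates unchanged. So (A2) holds after this scaling. Equivalently, Theorems 1 and 2 hold without (A2) if $\epsilon$ is replaced by $\epsilon/\sigma$ in the bounds.
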